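\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\Par}{Par}
\DeclareMathOperator{\Gd}{Gd}
\DeclareMathOperator{\nb}{nb}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\clip}{clip}
\newcommand{\eps}{\varepsilon}
\newcommand{\PPAD}{\mathtt{PPAD}}
\newcommand{\NP}{\mathtt{NP}}
\newcommand{\EoL}{\textsc{End-of-Line}}

\title{The Complexity of Approximating Nash Equilibria\\ on Planar Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bimatrix game is planar if its nonzero payoffs form a planar graph on the pure strategies. A uniform equilibrium of a planar win-lose game can be found in polynomial time (Addario-Berry et al., 2007). With more payoff values, deciding whether a uniform equilibrium exists is $\NP$-complete (Ishizuka and Kamiyama, 2022). This leaves open how much planarity helps when any equilibrium will do.

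For planar games with payoffs in $[0,1]$ and input length $L$, we compute an $\eps$-Nash equilibrium in time $2^{O(\eps^{-1/4}\log(1/\eps))}L^{O(1)}$, and an $\eps$-well-supported one in time $2^{O(\eps^{-1/2}\log(1/\eps))}L^{O(1)}$. Under the Exponential Time Hypothesis for $\PPAD$, both exponents $1/4$ and $1/2$ are optimal, even if one payoff matrix is the identity and the other has entries in $\{0,1/3,1\}$. With randomization, the exponent $1/2$ extends to every proper minor-closed class. We also show that a planar game with non-negative payoffs has a polynomial-time computable equilibrium that is well supported within a multiplicative factor of $9$, while attaining some constant factor greater than $1$ is $\PPAD$-complete.
\end{abstract}

\section{Introduction}

Finding a Nash equilibrium of a two-player game is complete for the class $\PPAD$ \cite{Pap94,DGP09,CDT09}. Approximation gives only partial relief. For $n$ strategies and payoffs in $[0,1]$, an $\eps$-Nash equilibrium can be found in time $n^{O(\log n/\eps^2)}$ \cite{LMM03}. Under the Exponential Time Hypothesis (ETH) for $\PPAD$, quasi-polynomial time is necessary already for a constant $\eps$ \cite{Rub16}. Golowich \cite{Gol26} showed that the dependence on $\eps$ is also essentially optimal, assuming in addition the PCP conjecture for $\PPAD$.

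One way around these barriers is to restrict the bipartite graph formed by the nonzero payoffs. Games of bounded degree have a polynomial-time approximation scheme \cite{DP09}, and so do games in which the sum of the two matrices has sparse columns \cite{Bar18}. Inverse-polynomial error remains $\PPAD$-hard at bounded degree \cite{CDT09}, even for win-lose games \cite{BFGS26}. Hermelin et al.\ \cite{HHKW13} gave parameterized algorithms that search for equilibria of small support, in particular on graphs of locally bounded treewidth.

Planarity has a stronger effect on win-lose games. Addario-Berry, Olver and Vetta \cite{AOV07} showed how to find, in polynomial time, an equilibrium of a planar win-lose game in which both players mix uniformly. Datta and Krishnamurthy \cite{DK10} extended the algorithm to $K_{3,3}$-minor-free games and to some $K_5$-minor-free games. Ishizuka and Kamiyama \cite{IK22} asked what happens beyond win-lose payoffs. They proved that the existence of a uniform equilibrium in a planar game is $\NP$-complete as soon as one player has two nonzero payoff values. Their theorem concerns one kind of equilibrium, which may fail to exist. It does not say how hard it is to find, or to approximate, an arbitrary equilibrium of a planar game.

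\subsection{Our Results}

We address two questions.
\begin{enumerate}[label=(\arabic*)]
\item Does planarity help to approximate equilibria when the payoffs are arbitrary non-negative numbers and the degrees are unbounded?
\item If it does, by exactly how much?
\end{enumerate}
Throughout, payoffs are rational numbers in $[0,1]$, $0<\eps\le 1/2$, and $L$ is the input length. We abbreviate $\eps$-Nash equilibrium to $\eps$-NE, and $\eps$-well-supported Nash equilibrium to $\eps$-WSNE. An \emph{apex graph} is a graph that becomes planar after one vertex is deleted. Planar graphs, and graphs on any fixed surface, exclude an apex graph as a minor.

\begin{theorem}\label{thm:alg}
Fix a graph $H$, and consider games with payoffs in $[0,1]$ whose graph has no $H$-minor.
\begin{enumerate}[label=(\alph*)]
\item If $H$ is an apex graph, there are deterministic algorithms that find
\begin{align*}
&\text{an $\eps$-NE in time } 2^{O(\eps^{-1/4}\log(1/\eps))}L^{O(1)},\\
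&\text{an $\eps$-WSNE in time } 2^{O(\eps^{-1/2}\log(1/\eps))}L^{O(1)}.
\end{align*}
\item For every $H$, an $\eps$-WSNE can be found in expected time $2^{O(\eps^{-1/2}\log^3(1/\eps))}L^{O(1)}$.
\item If $H$ is planar, an $\eps$-WSNE can be found in time $(L/\eps)^{O(1)}$.
\end{enumerate}
\end{theorem}

The matching lower bounds hold with as few payoff values as in \cite{IK22}. Call a game \emph{basic} if it is planar of maximum degree at most four, the column player's matrix is the identity, and the row player's matrix has entries in $\{0,1/3,1\}$.

\begin{theorem}\label{thm:hard}
There is a constant $c'>0$ such that, for basic games with $n$ strategies, finding a $(c'/n)$-WSNE and finding a $(c'/n^2)$-NE are both $\PPAD$-complete. Under the ETH for $\PPAD$, for every $\nu>0$, no algorithm finds an $\eps$-NE of every basic game in time $2^{O(\eps^{-1/4+\nu})}L^{O(1)}$, and none finds an $\eps$-WSNE in time $2^{O(\eps^{-1/2+\nu})}L^{O(1)}$.
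\end{theorem}

Under that hypothesis, the two standard notions of approximation therefore have different complexities on planar games, with exponents exactly $1/4$ and $1/2$. The theorems also show that, unless $\PPAD$ is solvable in polynomial time, a minor-closed class admits a fully polynomial approximation scheme if and only if it excludes a planar graph.

Equilibrium payoffs in a sparse game can be tiny, so we also consider a scale-free notion. In a \emph{factor-$K$ equilibrium}, every strategy in use earns at least $1/K$ times the best-response payoff.

\begin{theorem}\label{thm:factor}
For games with non-negative payoffs, a factor-$K$ equilibrium can be found in polynomial time with $K=9$ on planar games, and with $K=O(t\sqrt{\log t})$ on $K_t$-minor-free games. For win-lose games the output can be made uniform. There is a constant $c>0$ such that finding a factor-$(1+c)$ equilibrium of a basic game is $\PPAD$-complete.
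\end{theorem}

These are the relative well-supported equilibria of Daskalakis \cite{Das13}. Hardness for a small constant factor was known for non-negative games without the planarity restriction \cite{Rub18,DFHM24}. The paper \cite{DFHM24} also attributes a factor-$2$ algorithm for all non-negative games to \cite{FNS07}. To our understanding, that algorithm uses supports of constant size and controls only expected payoffs. Constant supports cannot give any finite factor in the well-supported sense, as the game of a long directed cycle shows.

We do not determine the best factor for planar games, or the exponent for $\eps$-NE on proper minor-closed classes that contain all apex graphs.

\paragraph{Technical Overview}
Uniform equilibria need not exist, but the rounding method of Beck and Fiala \cite{BF81} gives an $O(1/k)$-WSNE that is uniform on multisets of size $k$. (Discrepancy was linked to simple equilibria of many-player games in \cite{AB17}.) A bidimensionality argument \cite{DFHT05} then gives the exponent $1/2$.

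The key to the exponent $1/4$ is a concentration lemma. As on a Lemke--Howson path \cite{LH64}, we allow one strategy to violate the equilibrium condition. Forcing probability at most $2\delta$ onto it costs regret only $\delta^2$, yet confines the support to $O(1/\delta)$ balls of radius two. We locate these balls by layering \cite{Bak94}. For general excluded minors we use the decompositions of Marx, Pilipczuk and Pilipczuk \cite{MPP26}. We combine them with a device for checking the incentives of strategies that the decomposition does not see.

For the lower bounds, we turn an \EoL{} instance of size $m$ into a planar arithmetic circuit with $O(m^2)$ gates that tolerates constant error. We then thread one cycle of large payoffs through all its gates. Cyclic variants of matching pennies serve a similar purpose in \cite{BFGS26}. Here the cycle must also cross the circuit without destroying planarity.

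\section{Preliminaries}

We write $\clip(t)=\min\{1,\max\{0,t\}\}$, and $\|\cdot\|$ for the maximum norm. In a graph, $N^\rho[X]$ is the set of vertices at distance at most $\rho$ from $X$, $N[X]=N^1[X]$, and $\tw$ is treewidth. In Sections \ref{sec:graphs}, \ref{sec:alg} and \ref{sec:alglemmas}, hidden constants may depend on $H$.

\subsection{Bimatrix Games}

A game consists of matrices $M_R,M_C\in[0,1]^{R\times C}$. Put $V=R\sqcup C$ and $n=|V|$, and call $R$ and $C$ the two \emph{sides}. Let $w(v,u)$ be the payoff of strategy $v$ against $u$. That is, $w(i,j)=M_R(i,j)$ and $w(j,i)=M_C(i,j)$ for $i\in R$, $j\in C$, and $w=0$ within a side.

A \emph{profile} is a vector $x\in\mathbb R_{\ge0}^V$ that sums to one on each side. It is \emph{$k$-uniform} if its entries are multiples of $1/k$, and \emph{uniform} if its positive entries are equal on each side. The \emph{payoff} and the \emph{gap} of a strategy $v$ are
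\[
p_x(v)=\sum_u w(v,u)x_u,\qquad g_x(v)=\max_{v'\text{ on the side of }v}p_x(v')-p_x(v).
\]
The profile $x$ is an $\eps$-NE if $\sum_v x_vg_x(v)\le\eps$ on each side. It is an $\eps$-WSNE if $g_x(v)\le\eps$ for all $v\in\supp x$. It is a factor-$K$ equilibrium if $Kp_x(v)\ge p_x(v')$ whenever $v\in\supp x$ and $v'$ is on the same side. Every $\eps$-WSNE is an $\eps$-NE. Conversely, an $(\eps^2/8)$-NE can be turned into an $\eps$-WSNE in polynomial time \cite[Lemma 3.2]{CDT09}.

\subsection{Graphs Induced by Bimatrix Games}\label{sec:graphs}

The \emph{graph} $G$ of a game has vertex set $V$, with $u$ and $v$ adjacent if $w(u,v)+w(v,u)>0$. It is the undirected graph underlying the digraph used in \cite{AOV07,IK22}. We call a game planar, or $H$-minor-free, if $G$ is.

Let $d\ge1$ be an integer such that every minor of $G$ has at most $d$ times as many edges as vertices. We can take $d=3$ for planar graphs and $d=O(t\sqrt{\log t})$ for $K_t$-minor-free graphs \cite{Kos84,Tho84}. By Hall's theorem, $G$ has an orientation with out-degrees at most $d$, and one can be found in polynomial time. Fix one; it is unrelated to the direction of the payoffs. The out-neighbors of $v$ form the set $\Par(v)$ of its \emph{parents}, and its other neighbors are its \emph{children}. Let $p^\downarrow_x(v)$ be the part of $p_x(v)$ contributed by the children of $v$. Each vertex is a child of at most $d$ vertices, so every profile satisfies
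\begin{equation}\label{eq:children}
\sum_{v\in V}p_x^\downarrow(v)\le 2d.
\end{equation}

We use two structural theorems. The graph $\Gamma_h$ is obtained from the $h\times h$ grid by adding parallel diagonals to all its squares, and joining one corner of degree two to all boundary vertices.

\begin{theorem}[\cite{FGT11}]\label{thm:FGT}
For every apex graph $H$ there is a constant $c_H$ such that every connected $H$-minor-free graph of treewidth at least $c_Hh$ can be contracted to $\Gamma_h$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.2]{MPP26}}]\label{thm:MPP}
For every $H$ there is a randomized polynomial-time algorithm with the following property. Given an $n$-vertex $H$-minor-free graph $G$ and $k\ge2$, it outputs an induced subgraph $G[U]$ and a tree decomposition of $G[U]$ of width $O(k\log k)$. For every set $Z$ of at most $k$ vertices, with probability at least $k^{-O(\sqrt k\log k)}n^{-O(1)}$, we have $Z\subseteq U$ and every bag contains $O(\sqrt k\log^2k)$ vertices of $Z$.
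\end{theorem}

We also use the fact that a tree decomposition of width $O(\tw(G))$ can be computed in time $2^{O(\tw(G))}n^{O(1)}$ \cite{RS95}. The next lemma is a standard type of consequence of Theorem \ref{thm:FGT}.

\begin{lemma}\label{lem:tw}
Let $G$ exclude a fixed apex graph as a minor, let $X\subseteq V(G)$, and let $\rho\ge1$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item If $N^\rho[X]$ contains every non-isolated vertex, then $\tw(G)=O(\rho\sqrt{|X|})$.
\item In general, $\tw(G)=O\big(\rho(|X|+1)+\tw(G-N^\rho[X])\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a component of $G$ contracts to $\Gamma_h$, with $h'=h-2\rho-2>0$. By Theorem \ref{thm:FGT}, it suffices to bound $h'$. Consider the central $h'\times h'$ subgrid. A path of length at most $\rho$ that starts there avoids the boundary of $\Gamma_h$, so it changes each coordinate by at most $\rho$. Contraction does not increase distances. Hence the central vertices whose branch sets meet $N^\rho[X]$ are covered by $|X|$ squares of side $2\rho+1$.

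In case (i), this gives $h'^2\le|X|(2\rho+1)^2$. In general, at least $h''=h'-(2\rho+1)|X|$ rows of the central subgrid miss all the squares, and so do at least $h''$ columns. If $h''>0$, they yield an $h''\times h''$ grid minor of $G-N^\rho[X]$. This proves (ii).
\end{proof}

\subsection{Search Problems and the Complexity Hypothesis}

Our reduction passes through three search problems.

\begin{definition}
\EoL

\noindent\textbf{Input:} Boolean circuits $S,P:\{0,1\}^\ell\to\{0,1\}^\ell$ with $P(0)=0\ne S(0)$.

\noindent\textbf{Task:} Find $a$ such that $P(S(a))\ne a$ or $S(P(a))\ne a\ne0$.
\end{definition}

This problem defines $\PPAD$. The \emph{ETH for $\PPAD$} \cite{BPR16,Rub16} states that instances of size $m$ require time $2^{\widetilde\Omega(m)}$. We only use that time $2^{O(m^{1-\nu})}$ is impossible for every $\nu>0$. If this is assumed for randomized algorithms, our lower bounds apply to them too.

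\begin{definition}
$(\mathcal F,\eta)$-\textsc{System}, for a fixed $\eta>0$ and a fixed finite set $\mathcal F$ of continuous functions from cubes $[0,1]^a$, $a\ge1$, to $[0,1]$.

\noindent\textbf{Input:} Variables $\xi_1,\dots,\xi_m$ and, for each $i$, an equation $\xi_i=f_i(\xi_{j_1},\dots,\xi_{j_a})$ with $f_i\in\mathcal F$.

\noindent\textbf{Task:} Find values in $[0,1]$ that satisfy every equation up to error $\eta$.
\end{definition}

A \emph{\textsc{nor} gate} has one input or two distinct inputs. It outputs $\max\{0,1-\Sigma\}$, where $\Sigma$ is the sum of its inputs. A \emph{\textsc{third} gate} has one input $t$ and outputs $t/3$. A \emph{ring circuit} consists of an even number of non-empty layers of such gates, arranged cyclically. Each layer is linearly ordered. Each gate reads gates of the preceding layer and is read by at most two gates, and the wires between consecutive layers do not cross.

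\begin{definition}
$\eta$-\textsc{Ring Circuit}

\noindent\textbf{Input:} A ring circuit.

\noindent\textbf{Task:} Assign values in $[0,1]$ to the gates so that every gate is correct up to error $\eta$.
\end{definition}

\section{On the Additive Approximation of Minor-Free Games}\label{sec:alg}

This section derives Theorem \ref{thm:alg} from three lemmas, whose proofs are in Section \ref{sec:alglemmas}. The first one discretizes a profile.

\begin{lemma}\label{lem:round}
For every profile $x$ and every integer $k\ge1$, there is a $k$-uniform profile $x'$ with $\supp x'\subseteq\supp x$, $\|x'-x\|\le1/k$ and $\|p_{x'}-p_x\|\le3d/k$.
\end{lemma}

In particular, every planar game has a $k$-uniform $(18/k)$-WSNE for every $k$. The second lemma concentrates an approximate equilibrium.

\begin{lemma}\label{lem:conc}
Suppose that row $r_0$ of $M_C$ contains the entry $1$, and let $0<\delta\le1/2$. There are a profile $x$ and a set $X$ of at most $1+8d/\delta$ non-isolated vertices such that
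\[
g_x(v)=0\ \text{ for all }v\in\supp x\setminus\{r_0\},\qquad x_{r_0}\,g_x(r_0)\le\delta^2,\qquad \supp x\subseteq N^2[X].
\]
\end{lemma}

To treat both notions of approximation together, we designate at most one row $r_0$ as \emph{exceptional}. A profile is \emph{$\tau$-good} if every non-exceptional strategy in its support has gap at most $\tau$, and the exceptional row, if any, satisfies $x_{r_0}g_x(r_0)\le\tau$. Such a profile is a $2\tau$-NE. If there is no exceptional row, it is a $\tau$-WSNE.

\begin{lemma}\label{lem:dp}
Suppose that all payoffs are multiples of $1/k$, where $k\ge2$. To each $k$-uniform profile $x$ one can associate a set $Z(x)\subseteq N[\supp x]$ of size $O(k)$ so that the following holds. There is an algorithm that takes $\tau$, an integer $s\ge1$, a set $U\subseteq V$ and a tree decomposition of $G[U]$ with bags of size at most $b$. In time $(bk)^{O(s)}L^{O(1)}$, it either returns a $\tau$-good profile or fails. It does not fail if some $\tau$-good $k$-uniform profile $x$ has $Z(x)\subseteq U$, with at most $s$ vertices of $Z(x)$ in each bag.
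\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
If $M_C=0$, any column and a best response to it form an equilibrium. Otherwise, scale $M_C$ up so that its largest entry is $1$; this can only increase gaps. Put
\[
k=\lceil28d/\eps\rceil,\qquad\tau=\eps/3,\qquad\delta=\sqrt{\eps/12}.
\]
Round every payoff up to a multiple of $1/k$. This preserves $G$ and changes each gap by at most $1/k$. Since $2\tau+1/k\le\eps$, it suffices to find a $\tau$-good profile of the rounded game. When we want an $\eps$-WSNE, we use no exceptional row. Applying Lemma \ref{lem:round} to an exact equilibrium gives a $k$-uniform $\tau$-WSNE $x^*$.

\emph{Parts (b) and (c).} For (b), repeatedly apply Theorem \ref{thm:MPP} with a parameter $O(k)$ that bounds $|Z(x^*)|$. Each time, run Lemma \ref{lem:dp} with $s=O(\sqrt k\log^2k)$. The expected time until success is $2^{O(\sqrt k\log^3k)}L^{O(1)}$. For (c), the treewidth of $G$ is bounded \cite{RS86}, and we run Lemma \ref{lem:dp} with $U=V$ and $s=b=O(1)$.

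\emph{Part (a), well-supported equilibria.} On each side, greedily choose a maximal set of vertices with pairwise disjoint neighborhoods. If both sets have size at least $k$, mix uniformly over them. Every payoff is then at most $1/k$, and we are done. Otherwise one of the sets, say $Y$, has size less than $k$. By maximality, every vertex on its side lies in $N^2[Y]$. Thus
\begin{equation}\label{eq:Y}
N^3[Y]\text{ contains every non-isolated vertex.}
\end{equation}
Lemma \ref{lem:tw}(i) gives $\tw(G)=O(\sqrt k)$. Lemma \ref{lem:dp}, with $U=V$ and $s=b=O(\sqrt k)$, finds a $\tau$-WSNE in time $k^{O(\sqrt k)}L^{O(1)}$.

\emph{Part (a), Nash equilibria.} We may again assume that we have a set $Y$ with $|Y|<k$ that satisfies \eqref{eq:Y}. Let the exceptional row $r_0$ contain a $1$ of $M_C$. Take $x$ and $X$ from Lemma \ref{lem:conc}, and round $x$ to $x'$ by Lemma \ref{lem:round}. Gaps change by at most $6d/k$, and $x_{r_0}$ changes by at most $1/k$. Since $\delta^2+7d/k\le\tau$, the profile $x'$ is $\tau$-good. Replace each vertex of $X$ by a nearest vertex of $Y$. This gives a set $X'\subseteq Y$ with
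\[
|X'|\le1+8d/\delta,\qquad Z(x')\subseteq N[\supp x]\subseteq N^6[X'].
\]

Choose an integer $q=O(\eps^{-1/4})$ with $q^2\ge1+8d/\delta$. Run a breadth-first search in each component of $G$, and let $V_j$ consist of the vertices whose depth is $j$ modulo $q$. A component of $G-V_j$ lies in fewer than $q$ consecutive layers. Contracting the earlier layers and deleting the later ones produces a graph of radius at most $q$ that contains it. So $\tw(G-V_j)=O(q)$ by Lemma \ref{lem:tw}(i).

The algorithm tries every $j$ and every $W\subseteq Y$ with $|W|\le13q$, and sets
\[
U=(V\setminus V_j)\cup N^6[W].
\]
The set $N^6[W]$ is the same in $G[U]$ as in $G$. Deleting it from $G[U]$ leaves a subgraph of $G-V_j$. Hence $\tw(G[U])=O(q)$ by Lemma \ref{lem:tw}(ii), and we can run Lemma \ref{lem:dp} with $s=b=O(q)$. The total time is $k^{O(q)}L^{O(1)}$, as required.

It remains to see that some trial succeeds. A ball of radius six meets at most $13$ of the sets $V_j$. So for some $j$, the set $W$ of vertices of $X'$ whose balls meet $V_j$ has size at most $13|X'|/q\le13q$. For this choice, $Z(x')\subseteq N^6[X']\subseteq U$.
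\end{proof}

\section{Proofs of Lemmas \ref{lem:round}--\ref{lem:dp}}\label{sec:alglemmas}

\subsection{Rounding to Multisets}

\begin{proof}[Proof of Lemma \ref{lem:round}]
We round $z=kx$ to an integer vector, one side at a time. Suppose that $f>0$ coordinates on the current side are fractional. Their sum is an integer, so $f\ge2$. Call a vertex \emph{busy} if more than $2d$ of these coordinates belong to its children. Each vertex has at most $d$ parents, so fewer than $f/2$ vertices are busy.

Require that the sum of the coordinates stay fixed, and that $p_z^\downarrow(v)$ stay fixed for every busy $v$. These are fewer than $f/2+1\le f$ linear conditions. We can therefore move the fractional coordinates along a line that respects them, until one more coordinate becomes an integer. Repeat until none is fractional.

Each coordinate stays between its initial floor and ceiling, so zeros remain zeros. Once $v$ is not busy, at most $2d$ of its children can still move. Hence $p_z^\downarrow(v)$ changes by at most $2d$ in total. The parents change $p_z(v)$ by at most $d$ more. Take $x'=z/k$.
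\end{proof}

\subsection{Concentrating an Approximate Equilibrium}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
For a profile $x$, let $\alpha$ and $\beta$ be the best-response payoffs of the row and column players. Put
\[
\mu=\max\{\alpha,\beta\},\qquad s=\max\{0,2\delta-\mu\}\in[0,1].
\]
Map $x$ to the set of profiles of the following form. The column player uses a mixed best response to $x$. The row player uses $r_0$ with probability $s$, and a mixed best response to $x$ with probability $1-s$. Since $s$ is continuous in $x$, this correspondence has a closed graph. Its values are non-empty and convex, so Kakutani's theorem gives a fixed point $x$.

Every strategy in $\supp x\setminus\{r_0\}$ has gap zero. By the choice of $r_0$,
\[
\mu\ge\beta\ge x_{r_0}\ge s\ge2\delta-\mu,
\]
so $\mu\ge\delta$. If $g_x(r_0)>0$, then $x_{r_0}=s$, and
\[
x_{r_0}g_x(r_0)\le s\mu=\max\{0,(2\delta-\mu)\mu\}\le\delta^2.
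\]

Let $X$ consist of $r_0$, the non-isolated vertices $u$ with $x_u\ge\delta/(2d)$, and the vertices $v$ with $p_x^\downarrow(v)\ge\delta/2$. All of these are non-isolated, and $|X|\le1+4d/\delta+4d/\delta$ by \eqref{eq:children}. A vertex with payoff at least $\delta$ receives at least $\delta/2$ from its children or from its parents, so it lies in $N[X]$. Choose a player whose best-response payoff is $\mu$, and let $A$ be her support. Then $A\subseteq N[X]$.

Suppose that the other player's best-response payoff is positive. Then each strategy in his support, except possibly $r_0$, has a neighbor in $A$. Thus $\supp x\subseteq N^2[X]$.

Suppose instead that it is zero. Then $x$ is an exact equilibrium, because $\alpha=0$ implies $g_x(r_0)=0$, and $\beta=0$ implies $x_{r_0}=0$. Delete his probability on the vertices that have no neighbor in $A$. The payoffs on $A$ remain $\mu>0$, so some of his probability remains, and no other payoff increases. All his strategies still have payoff zero. After renormalizing, we have an exact equilibrium supported in $N[A]\subseteq N^2[X]$.
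\end{proof}

\subsection{Checking Unseen Strategies}

The difficulty in Lemma \ref{lem:dp} is that every strategy of the game is a possible deviation, while we can remember only a few vertices of each bag. We attach a bounded set of \emph{guards} to each vertex. Their construction is one step of the fraternal augmentation of Ne\v{s}et\v{r}il and Ossona de Mendez \cite{NO08}.

\begin{lemma}\label{lem:guards}
One can compute in polynomial time a set $\Gd(u)$ of at most $d+d^2$ neighbors of each vertex $u$, with two properties. First, $\Par(u)\subseteq\Gd(u)$. Second, if distinct vertices $u,u'$ have a common child, then they have one in $\Gd(u)\cup\Gd(u')$.
\end{lemma}

\begin{proof}
Let $J$ be the graph that joins two vertices if they have a common child. Its edges stay within a side. Let $X$ be a subset of one side. Contract each vertex that has a parent in $X$ into a uniformly random such parent. This gives a minor of $G$ on $X$, which contains each edge of $J[X]$ with probability at least $1/d$. Hence $J[X]$ has at most $d^2|X|$ edges. By Hall's theorem, $J$ has an orientation with out-degrees at most $d^2$. Let $\Gd(u)$ consist of $\Par(u)$ and one common child of $u$ and $u'$ for each arc $(u,u')$.
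\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dp}]
Let $Z(x)$ consist of $\supp x$ and the guards of its vertices. We try all multiples of $1/k^2$ in $[0,1]$ as the two best-response payoffs. Write $\lambda(v)$ for the value tried on the side of $v$. We search for a set $Z\subseteq U$, with at most $s$ vertices in each bag, and a $k$-uniform profile $x$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item $Z(x)\subseteq Z$.
\item We have $p_x(v)\le\lambda(v)$ for $v\in Z$, and the inequalities defining a $\tau$-good profile hold with $\lambda-p_x$ in place of $g_x$.
\item For each bag $B$, let $x^B$ agree with $x$ on $Z\cap B$ and on the parents of these vertices, and be zero elsewhere. Then $p_{x^B}(v)\le\lambda(v)$ for all $v\in V$.
\end{enumerate}
A profile as in the last sentence of the lemma satisfies these conditions, with $Z=Z(x)$ and its true best-response payoffs. For (iii), this uses that payoffs are non-negative.

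Conversely, assume (i)--(iii). To see that $x$ is $\tau$-good, it suffices to show that $p_x(v)\le\lambda(v)$ for $v\notin Z$. Let $Q$ be the set of neighbors of $v$ in $\supp x$; we may assume $Q\ne\emptyset$. All parents of vertices of $Q$ lie in $Z$, so $v$ is a common child of $Q$. For $u\in Q$, the bags that contain $u$, or a child of $u$ in $Z$, form a subtree. Any two of these subtrees meet, by Lemma \ref{lem:guards} and (i). By the Helly property of subtrees, some bag $B$ belongs to all of them. Then $x^B$ agrees with $x$ on $Q$, so $p_x(v)=p_{x^B}(v)\le\lambda(v)$.

The search is a dynamic program on a nice refinement of the decomposition, in which every edge of $G[U]$ is introduced once. A state at a bag $B$ records $Z\cap B$. For each $v\in Z\cap B$, it records $x_v$, the values of $x$ on $\Par(v)$, and the payoff that $v$ has collected along the edges introduced so far. It also records the total probability of the forgotten vertices on each side. Vertices outside $Z$ have probability zero. Parents outside $U$ must be recorded as zero, and a vertex with a guard outside $U$ must have probability zero.

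When an edge is introduced, we update the collected payoffs. We also check the recorded parent value and condition (i) along this edge; this suffices because parents and guards are neighbors. Condition (ii) is checked when a vertex is forgotten, and the two totals are checked at the root. Condition (iii) depends only on the state and is checked directly. At a join node, collected payoffs and totals are added. Probabilities are multiples of $1/k$ and payoffs are multiples of $1/k^2$, so each bag has $(bk)^{O(s)}$ states.
\end{proof}

\section{On the Hardness of Basic Planar Games}

All our lower bounds follow from one reduction.

\begin{lemma}\label{lem:red}
There is a constant $0<c<1/3$ with the following property. An \EoL{} instance of size $m$ can be transformed in polynomial time into a basic game with $O(m^2)$ strategies, in which every column of $M_R$ contains a $1$. A solution of the instance can be computed in polynomial time from any factor-$(1+c)$ equilibrium of this game.
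\end{lemma}

The proof, in Section \ref{sec:red}, has three steps. We first build a system with $O(m)$ variables, then lay it out as a ring circuit with $O(m^2)$ gates, and finally replace each gate by a gadget. The permitted error stays constant throughout.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Both problems lie in $\PPAD$, since an exact equilibrium solves them. In the game of Lemma \ref{lem:red}, every pure strategy gives payoff $1$ to some opposing strategy. Hence both best-response payoffs are at least $1/n$ in every profile. Since $1-c/2\ge1/(1+c)$, every $c/(2n)$-WSNE is a factor-$(1+c)$ equilibrium. Such a WSNE can be computed from any $c^2/(32n^2)$-NE. This proves $\PPAD$-hardness with $c'=c^2/32$.

As $n=O(m^2)$, the required accuracies satisfy $1/\eps=O(m^2)$ for WSNE and $1/\eps=O(m^4)$ for NE. We may assume $\nu<1/4$. The running times in the theorem would then solve \EoL{} in time $2^{O(m^{1-2\nu})}$ and $2^{O(m^{1-4\nu})}$, respectively.
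\end{proof}

\section{Proof of Lemma \ref{lem:red}}\label{sec:red}

Put $\sigma(t)=\clip(3t-1)$, applied coordinatewise to vectors. It maps a number within $1/3$ of a bit to that bit. For an integer $M$, the \emph{unary code} of $t\in[0,1]$ is the vector $(\clip(Mt-j))_{j=0}^{M-1}$. Its average is $t$, and all but at most one of its entries are bits.

\subsection{Reduction from \EoL{} to Systems}

The construction follows the path embeddings of Hirsch, Papadimitriou and Vavasis \cite{HPV89} and Rubinstein \cite{Rub18}. A quasilinear reduction with a much stronger robustness guarantee is announced in \cite{OAI26}. We give a short direct proof of what we need, because the size bound matters.

\begin{lemma}\label{lem:system}
There are $\mathcal F$ and $\eta>0$ such that \EoL{} instances of size $m$ reduce in polynomial time to $(\mathcal F,\eta)$-\textsc{System} instances with $O(m)$ variables.
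\end{lemma}

\begin{proof}
Let $\zeta>0$ be a sufficiently small absolute constant, and put $\eta=\zeta$ and $M=\lceil1/\zeta\rceil$. We write $\approx$ for equality up to $O(\zeta)$ in the maximum norm. The hidden constants depend neither on $\zeta$ nor on the instance.

\emph{Two subroutines.} We simulate a Boolean circuit over OR and NOT using the functions $\max\{\sigma(t),\sigma(t')\}$ and $1-\sigma(t)$. If its inputs are within $1/3$ of bits, its outputs are within $\eta$ of the correct bits.

To compute the maximum $t$ of any number of variables, form their unary codes, take the OR in each position, and average the $M$ results. If $j+1\le Mt$, some input in position $j$ is near $1$, so the OR is near $1$ whatever the other inputs are. If $j\ge Mt$, all inputs in that position are near $0$. At most one position is of neither kind, so the result is $\approx t$. Both subroutines have linear size.

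\emph{The variables.} There are two registers $u,v\in[0,1]^\ell$, and we put $r=(u,v)$. Let $\tilde S$ and $\tilde P$ be the outputs of the simulations of $S$ on $u$ and of $P$ on $v$. There is also a \emph{clock} $z=\rho e^{i\pi\theta/2}$ in the closed unit disc, with $0\le\theta\le4$. It is stored in two variables through a fixed bi-Lipschitz map onto the square.

The \emph{target} $\gamma\in[0,1]^{2\ell}$ is the point at time $\theta$ on the closed polygon that visits
\[
(\sigma(v),\sigma(v)),\quad(\sigma(u),\sigma(u)),\quad(\sigma(u),\tilde S),\quad(\tilde P,\sigma(v)),\quad(\sigma(v),\sigma(v))
\]
at times $0,1,2,3,4$ and is linear in between. Let $\nb(u)$ be the distance from $u$ to $\{0,1\}^\ell$, and let $\Lambda(t)=\max\{0,\min\{t,1-t\}\}$. With the maximum subroutine we compute variables
\[
\mu\approx\|r\|,\qquad D\approx\max\big\{\|r-\gamma\|,\ \nb(u)-\Lambda(\theta-3),\ \nb(v)-\Lambda(\theta-1)\big\}.
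\]
Negative terms in the maximum are replaced by zero. The definitions of $\gamma$ and $D$ apply for $\rho\ge1/4$. For smaller $\rho$, multiply the functions involving $\theta$ by $4\rho$ to keep them continuous. Their values there will not matter.

\emph{The feedback equations.} The registers obey
\begin{equation}\label{eq:reg}
r=\clip(4\rho-2)\,\gamma.
\end{equation}
Fix a Lipschitz function $\chi:[0,4]\to[0,1]$ that vanishes outside $[2,3]$ and equals $1$ on $[2.9,2.99]$. Define
\[
\kappa=\chi(\theta)(1-\sigma(\mu)),\qquad\Psi(\theta,D,\mu)=\kappa+(1-\kappa)\,e^{-2\pi i\clip(50D-1)}.
\]
Put $D_0(\theta)=\max\{0,1-|\theta-2|\}$ and $\Psi_0(\theta)=\Psi(\theta,D_0(\theta),0)$. The function $\Psi_0$ goes once clockwise around the unit circle while $\theta$ runs through $[1.02,1.04]$, and equals $1$ elsewhere. So $-e^{i\pi\theta/2}\Psi_0(\theta)$ has degree zero. Viewed as a map on the circle $\rho=1/4$, it therefore extends to a continuous map $\Phi_0$ from the disc $\rho\le1/4$ to the unit circle.

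The clock obeys $z=\Phi$, where
\[
\Phi=\begin{cases}
\Phi_0(z)&\text{if }\rho\le1/4,\\
-e^{i\pi\theta/2}\big((2-4\rho)\Psi_0+(4\rho-1)\Psi\big)&\text{if }1/4\le\rho\le1/2,\\
-e^{i\pi\theta/2}\,\Psi&\text{if }\rho\ge1/2.
\end{cases}
\]
This is a continuous function of $(z,D,\mu)$ with values in the disc. The whole system has $O(m)$ variables and uses a fixed finite set of functions.

\emph{Correctness.} Take a solution of the system, and let $a,b\in\{0,1\}^\ell$ be nearest to $u,v$. Suppose that neither $a$ nor $b$ solves the \EoL{} instance. We claim that
\begin{equation}\label{eq:psi}
|\Psi|=1\ \text{ if }\rho\ge1/2,\qquad\text{and}\qquad\Psi=1\ \text{ if }\rho\ge3/4.
\end{equation}
We have $\Psi=1$ unless $0.02<D<0.04$, so assume these inequalities and $\rho\ge1/2$. Then $\|r-\gamma\|\le0.05$. Moreover, $\|u-a\|\le0.05$ if $\theta\notin(3,4)$, and $\|v-b\|\le0.05$ if $\theta\notin(1,2)$. Consider the four phases.
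\begin{itemize}
\item If $\theta\in[0,1]$, the two halves of $\gamma$ agree up to $O(\zeta)$. Hence $a=b$ and $\gamma\approx(a,a)$.
\item If $\theta\in[1,2]$, then $\gamma\approx\big(a,\ (2-\theta)a+(\theta-1)S(a)\big)$.
\item If $\theta\in[3,4]$, then $\gamma\approx\big((4-\theta)P(b)+(\theta-3)b,\ b\big)$.
\item If $\theta\in[2,3]$, then $\gamma\approx(3-\theta)(a,S(a))+(\theta-2)(P(b),b)$, and $\|\gamma-(a,b)\|\le0.1$. One of the two coefficients is at least $1/2$, so $b=S(a)$ or $a=P(b)$. Neither $a$ nor $b$ is a solution, so there are two possibilities. Either both equalities hold, and $\gamma\approx(a,b)\ne(0,0)$; or $a=b=0$. We call the latter the \emph{source case}.
\end{itemize}

In the source case, $\|\gamma\|\approx3-\theta$ and $D\approx\max\{\|r-\gamma\|,\|r\|\}$. By \eqref{eq:reg}, $D$ lies between $(3-\theta)/2$ and $3-\theta$, up to $O(\zeta)$. Thus $\theta\in[2.9,2.99]$. Also $\mu<1/3$, so $\kappa=1$ and $\Psi=1$.

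In every other case, $\chi(\theta)=0$ or $\mu>2/3$. Hence $\kappa=0$ and $|\Psi|=1$. If in addition $\rho\ge3/4$, then $r\approx\gamma$ by \eqref{eq:reg}. The descriptions of $\gamma$ above then give $\nb(u)\le\Lambda(\theta-3)+O(\zeta)$ and $\nb(v)\le\Lambda(\theta-1)+O(\zeta)$. So $D\approx0$, contradicting $D>0.02$. This proves \eqref{eq:psi}.

If $1/4\le\rho\le1/2$, then $r\approx0$ by \eqref{eq:reg}. Therefore $\mu\approx0$, and $D\approx D_0(\theta)$ because $P(0)=0\ne S(0)$. So $\Psi\approx\Psi_0$ in this range. Together with \eqref{eq:psi}, this shows that $|\Phi|\approx1$ whatever $\rho$ is. Since $z\approx\Phi$, we get $\rho\approx1$. But then \eqref{eq:psi} gives $z\approx\Phi=-z/|z|$, a contradiction. Hence $a$ or $b$ is a solution.
\end{proof}

\subsection{Embedding into the Plane}

\begin{lemma}\label{lem:ring}
For all $\mathcal F$ and $\eta>0$ there is $\eta'>0$ such that $(\mathcal F,\eta)$-\textsc{System} instances with $m$ variables reduce in polynomial time to $\eta'$-\textsc{Ring Circuit} instances with $O(m^2)$ gates.
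\end{lemma}

\begin{proof}
A \emph{block} is a feed-forward circuit with an even number of layers, obeying the same local rules as a ring circuit. Its inputs and outputs are ordered, and it may ignore an input. Two layers of \textsc{nor} gates compute the identity, the duplication $x\mapsto(x,x)$, and the truncated sum $x\oplus y=\min\{1,x+y\}$. A \textsc{nor} gate followed by a \textsc{third} gate computes $(1-x)/3$. Blocks can be composed in series and, after padding with identities, side by side.

In this way we obtain, in turn, $\min\{1,3x\}$, $1-x$, $x/3$, and $\max\{0,x-y\}=1-((1-x)\oplus y)$. The last one is available with its inputs in either order. We can now exchange two wires without a crossing, by a real-valued version of the usual exclusive-or crossover. With $x'=x/3$ and $y'=y/3$, the steps are
\[
(x,y)\mapsto(x',x',y',y')\mapsto(x',x'+y',y')\mapsto(x',x'+y',x'+y',y')\mapsto(y',x')\mapsto(y,x).
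\]
This block is correct on all of $[0,1]^2$. Thus every feed-forward circuit over the operations above, planar or not, is equivalent to a block.

In particular, blocks compute the constant $1=x\oplus(1-x)$, maxima and minima. They also compute $\clip(f)$ for every affine function $f$ with coefficients in $\mathbb Z[1/3]$. To do so, divide by a large power of three, add up the positive and negative terms separately, subtract, and multiply back. Lattice combinations of affine functions are dense among the continuous functions on a cube. So blocks uniformly approximate every continuous function $[0,1]^a\to[0,1]$.

Choose $M$ so that changing the arguments of any $f\in\mathcal F$ by at most $2/M$ changes its value by at most $\eta/3$. The ring circuit starts from a layer holding $\xi_1,\dots,\xi_m$ and has three stages.
\begin{enumerate}
\item Replace each $\xi_i$ by its unary code.
\item Duplicate and permute the code wires so that, for $i=1,\dots,m$ in order, the codes of the arguments of $f_i$ stand side by side. There are $O(m)$ wires in total. Hence $O(m)$ rounds suffice, each consisting of parallel identities, duplications and exchanges of adjacent wires. After every round, apply $\sigma$ to every wire.
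\item For each $i$, apply a block that computes, up to $\eta/3$, the value of $f_i$ at the averages of its codes.
\end{enumerate}
Identify the last layer with the starting layer. The result has an even number $O(m)$ of layers, each with $O(m)$ gates.

Only finitely many different blocks are used, and gates are Lipschitz. So there is a constant $C_0$ with the following property. If all gate errors are at most $\eta'$, each block outputs its exact value on its actual inputs, up to $C_0\eta'$. Choose $\eta'$ with $C_0\eta'\le\min\{1/6,1/M,\eta/3\}$.

Consider a solution of the ring circuit, and an entry of the exact code of $\xi_i$ that is a bit. After the first stage, the wire carrying it is within $C_0\eta'$ of that bit. A round increases the error to at most $2C_0\eta'\le1/3$, whatever the neighboring wires carry. The application of $\sigma$ brings it back to $C_0\eta'$. Each code therefore reaches the third stage with an average within $1/M+C_0\eta'\le2/M$ of its variable. So every equation of the system holds up to $\eta/3+\eta/3+C_0\eta'\le\eta$.
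\end{proof}

\subsection{From Ring Circuits to Games}

Take the ring circuit and the constant $\eta'$ given by Lemmas \ref{lem:system} and \ref{lem:ring}. Fix a rational $c$ with $0<c\le\min\{1/4,\eta'/5\}$.

We construct a weighted digraph $F$. Draw the layers of the circuit as radial segments in an annulus, with the wires in the sectors between them. The \emph{spine} is a closed curve that runs outward along one layer, inward along the next, and so on, turning along the boundary of the annulus. It closes up because the number of layers is even. It visits every gate and crosses no wire.

Replace each gate by four vertices, grouped into the \emph{cells} $\{t\}$, $\{s\}$, $\{a,b\}$ in the order of the spine. Each vertex has a \emph{heavy} arc, of weight $1$, to every vertex of the next cell on the spine. The \emph{light} arcs have weight $1/3$ and are as follows; see Figure \ref{fig:gadget}.
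\begin{itemize}
\item Every gate has the arc $(a,b)$.
\item A \textsc{nor} gate has an arc from its vertex $b$ to the vertex $a$ of each input gate.
\item A \textsc{third} gate has the arc $(b,s)$, and an arc from its vertex $t$ to the vertex $a$ of its input gate.
\end{itemize}
The game has one row and one column for each vertex of $F$. The matrix $M_R$ is the weighted adjacency matrix of $F$, and $M_C$ is the identity, as in the imitation games of \cite{CS05}. Every vertex has a heavy incoming arc, so every column of $M_R$ contains a $1$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,v/.style={draw,circle,minimum size=7mm,inner sep=0pt}]
\foreach \i/\x in {1/0,2/7}{
\begin{scope}[xshift=\x cm]
\node[v] (t\i) at (0,0) {$t$};
\node[v] (s\i) at (0,1.3) {$s$};
\node[v] (b\i) at (-1.1,2.6) {$b$};
\node[v] (a\i) at (1.1,2.6) {$a$};
\node[v] (n\i) at (0,3.9) {$t^+$};
\draw[->,very thick] (-0.6,-0.9) -- (t\i);
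\draw[->,very thick] (0.6,-0.9) -- (t\i);
\draw[->,very thick] (t\i) -- (s\i);
\draw[->,very thick] (s\i) -- (a\i);
\draw[->,very thick] (s\i) -- (b\i);
\draw[->,very thick] (a\i) -- (n\i);
\draw[->,very thick] (b\i) -- (n\i);
\draw[->,dashed] (a\i) -- (b\i);
\draw[->,dashed] (2.5,3.0) -- (a\i);
\draw[->,dashed] (2.5,2.2) -- (a\i);
\end{scope}}
\draw[->,dashed] (b1) -- (-2.5,3.0);
\draw[->,dashed] (b1) -- (-2.5,2.2);
\draw[->,dashed] (t2) -- (4.5,0);
\draw[->,dashed] (b2) to[bend right=45] (s2);
\end{tikzpicture}
\caption{The \textsc{nor} gadget (left) and the \textsc{third} gadget (right). Thick arcs have weight $1$ and dashed arcs have weight $1/3$. The preceding layer lies to the left of each gadget. The vertex $t^+$ belongs to the next gate on the spine.}
\label{fig:gadget}
\end{figure}

\begin{lemma}\label{lem:basic}
This game is basic.
\end{lemma}

\begin{proof}
Draw the heavy arcs in a thin strip around the spine. Put $b$ on the side facing the preceding layer, and $a$ on the other side. Draw $(a,b)$ inside the quadrilateral $s,a,t^+,b$. Draw $(b,s)$, if present, just outside it. The remaining arcs follow the wires. This is a plane drawing of $F$, in which the cyclic orders of the arcs are as follows.
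\begin{center}
\begin{tabular}{c|l|l}
vertex & first the incoming arcs & then the outgoing arcs\\ \hline
$t$ & two from the previous cell & the wire (if any), to $s$\\
$s$ & from $t$, from $b$ (if any) & to $b$, to $a$\\
$b$ & from $a$, from $s$ & the light arcs, to $t^+$\\
$a$ & from $s$, the wires & to $t^+$, to $b$
\end{tabular}
\end{center}
The graph of the game arises by splitting each vertex of $F$ into two adjacent vertices. The row takes the outgoing arcs and the column takes the incoming arcs. The incoming arcs are consecutive, so the splitting preserves planarity. All in-degrees and out-degrees of $F$ are at most three, so the resulting degrees are at most four.
\end{proof}

\begin{lemma}\label{lem:decode}
Every factor-$(1+c)$ equilibrium of this game yields a solution of the $\eta'$-\textsc{Ring Circuit} instance.
\end{lemma}

\begin{proof}
Divide the column player's strategy by the row player's best-response payoff, which is positive. Call the result $y$, and put $\pi=M_Ry$. If $y_v>0$, column $v$ has positive payoff, so row $v$ is in use. Hence
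\begin{equation}\label{eq:lcp}
\pi_v\le1\ \text{ for all }v,\qquad \pi_v\ge1-c\ \text{ whenever }y_v>0.
\end{equation}
The heavy incoming arcs give $y_v\le1$ for all $v$. A vertex has at most two light outgoing arcs, which contribute at most $2/3<1-c$ to $\pi_v$. So if a cell meets $\supp y$, the next cell does too. Since $y\ne0$, every cell meets $\supp y$. In particular, $y_t>0$ and $y_s>0$ in every gate.

Assign to each gate the value $y_a$. Fix a gate, and let $\Sigma$ be the sum of its input values. Applying \eqref{eq:lcp} to $s$ gives $1-c\le y_a+y_b\le1$. Let $h$ be the sum of $y$ over the light out-neighbors of $b$. Then $\pi_a-\pi_b=(y_b-h)/3$.

If $y_b>h+3c$, then $\pi_b<1-c$, contradicting \eqref{eq:lcp}. If $y_b<h-3c$, then $\pi_a<1-c$, so $y_a=0$ and $y_b\ge1-c$. It follows that $|y_b-\min\{1,h\}|\le3c$, and hence
\[
\big|y_a-\max\{0,1-h\}\big|\le4c.
\]
For a \textsc{nor} gate, $h=\Sigma$. For a \textsc{third} gate, $h=y_s$, and \eqref{eq:lcp} at $t$ gives $|y_s-(1-\Sigma/3)|\le c$. In both cases the gate is correct up to $5c\le\eta'$.
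\end{proof}

The game has eight strategies per gate, hence $O(m^2)$ in total. Lemmas \ref{lem:system}--\ref{lem:decode} together prove Lemma \ref{lem:red}.

\section{On the Multiplicative Approximation of Minor-Free Games}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
The hardness statement is Lemma \ref{lem:red}, and membership in $\PPAD$ holds because an exact equilibrium is a solution. We give an algorithm with $K=3d+1$ in general, and with $K=9$ for planar games.

\emph{Normalization.} Suppose that some strategy $u$ gives payoff zero to all opposing strategies. Test by linear programming whether $u$ is a best response to some mixed strategy. If so, the two form an exact equilibrium. If not, delete $u$; this never changes a best-response payoff. In a win-lose game we proceed more simply. If $u$ earns $1$ against some $v$, then $u$ and $v$ form a pure equilibrium. Otherwise $u$ always earns zero and can be deleted, unless it is alone on its side, in which case every profile is an equilibrium.

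After repeating this step, we may assume that $m_u=\max_vw(v,u)>0$ for every $u$. The \emph{load} that a vector $z\ge0$ puts on $v$ is $\sum_uw(v,u)z_u/m_u$. We will find $z\ne0$ whose load is at least $1$ on $\supp z$ and at most $K$ everywhere. Its support then meets both sides. Normalizing $(z_u/m_u)_u$ on each side gives a factor-$K$ equilibrium.

\emph{Chains.} A \emph{chain} is a sequence of distinct vertices with masses in $(0,1]$, in which every vertex but the first receives load at least $1$ from the earlier ones. The first vertex is its \emph{head}. A chain induces a connected subgraph of $G$. We maintain a non-empty family of disjoint chains, with set of heads $T$, and two invariants.
\begin{enumerate}[label=(\roman*)]
\item The chain of each $h\in T$ puts load at most $1$ on every vertex of $T$, and load exactly $1$ on a designated vertex $\nxt(h)\in T$.
\item All chains together put load at most $K$ on every vertex outside $T$.
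\end{enumerate}
Initially, each vertex is a chain of mass $1$. If $\nxt(h)=h$ for some $h$, the chain of $h$ is the required vector $z$. Otherwise we remove one head as described next. The process stops at the latest when $|T|=1$.

\emph{Removing a head.} Let $I$ be the set of heads with at most one preimage under $\nxt$. Then $|I|\ge|T|/2$. Contract each chain and delete all other vertices, obtaining a minor $G'$ of $G$ on $T$. We have
\[
\sum_{h\in I}\deg_{G'}(h)\le|E(G'[I])|+|E(G')|\le d|I|+d|T|\le3d|I|.
\]
For planar graphs, with $d=3$, the second inequality is strict. So some $h\in I$ has degree at most $K-1$ in $G'$. Only its own chain and the adjacent chains put load on $h$. By (i), its total load is at most $K$. Remove $h$ from $T$.

If $h$ has no preimage, discard its chain. If $\nxt(h')=h$, append the chain of $h$ to the chain of $h'$. The result is a chain, since the chain of $h'$ puts load $1$ on $h$. Now set its masses to zero and raise them continuously to their former values, one after another in order. Stop at the first moment when this chain puts load $1$ on a remaining head. Such a moment exists, because $\nxt(h)$ is still a head. Keep only the masses raised so far, and let $\nxt(h')$ be a head that has reached load $1$.

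This restores (i). No mass has increased, so (ii) holds as well. There are fewer than $n$ steps. Each creates at most one new mass by solving a linear equation in the existing masses. A common denominator of all masses thus grows by $L^{O(1)}$ bits per step, and the algorithm runs in polynomial time.

In a win-lose game, every $m_u$ equals $1$, and a load first reaches $1$ exactly when a mass has been raised to $1$. Hence all masses remain $1$, and the output is uniform.
\end{proof}

\begin{thebibliography}{HHKW13}\small

\bibitem[AB17]{AB17} I.~Arieli and Y.~Babichenko. Simple approximate equilibria in games with many players. arXiv:1701.07956, 2017.

\bibitem[AOV07]{AOV07} L.~Addario-Berry, N.~Olver and A.~Vetta. A polynomial time algorithm for finding Nash equilibria in planar win-lose games. \emph{J. Graph Algorithms Appl.} 11(1):309--319, 2007.

\bibitem[Bak94]{Bak94} B.~S.~Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM} 41(1), 1994.

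\bibitem[Bar18]{Bar18} S.~Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carath\'eodory's theorem. \emph{SIAM J. Comput.} 47(3), 2018.

\bibitem[BF81]{BF81} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3(1), 1981.

\bibitem[BFGS26]{BFGS26} E.~Batziou, J.~Fearnley, A.~Ghosh and R.~Savani. The complexity of sparse win-lose bimatrix games. arXiv:2602.18380, 2026.

\bibitem[BPR16]{BPR16} Y.~Babichenko, C.~H.~Papadimitriou and A.~Rubinstein. Can almost everybody be almost happy? \emph{ITCS}, 2016. arXiv:1504.02411.

\bibitem[CDT09]{CDT09} X.~Chen, X.~Deng and S.-H.~Teng. Settling the complexity of computing two-player Nash equilibria. \emph{J. ACM} 56(3), 2009.

\bibitem[CS05]{CS05} B.~Codenotti and D.~\v{S}tefankovi\v{c}. On the computational complexity of Nash equilibria for $(0,1)$ bimatrix games. \emph{Inform. Process. Lett.} 94(3), 2005.

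\bibitem[Das13]{Das13} C.~Daskalakis. On the complexity of approximating a Nash equilibrium. \emph{ACM Trans. Algorithms} 9(3), 2013.

\bibitem[DFHM24]{DFHM24} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Pure-Circuit: tight inapproximability for PPAD. \emph{J. ACM}, 2024. arXiv:2209.15149.

\bibitem[DFHT05]{DFHT05} E.~D.~Demaine, F.~V.~Fomin, M.~Hajiaghayi and D.~M.~Thilikos. Subexponential parameterized algorithms on bounded-genus graphs and $H$-minor-free graphs. \emph{J. ACM} 52(6), 2005.

\bibitem[DGP09]{DGP09} C.~Daskalakis, P.~W.~Goldberg and C.~H.~Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.} 39(1), 2009.

\bibitem[DK10]{DK10} S.~Datta and N.~Krishnamurthy. Some tractable win-lose games. arXiv:1010.5951, 2010.

\bibitem[DP09]{DP09} C.~Daskalakis and C.~H.~Papadimitriou. On oblivious PTAS's for Nash equilibrium. \emph{STOC}, 2009.

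\bibitem[FGT11]{FGT11} F.~V.~Fomin, P.~A.~Golovach and D.~M.~Thilikos. Contraction obstructions for treewidth. \emph{J. Combin. Theory Ser. B} 101(5), 2011.

\bibitem[FNS07]{FNS07} T.~Feder, H.~Nazerzadeh and A.~Saberi. Approximating Nash equilibria using small-support strategies. \emph{EC}, 2007.

\bibitem[Gol26]{Gol26} N.~Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.

\bibitem[HHKW13]{HHKW13} D.~Hermelin, C.-C.~Huang, S.~Kratsch and M.~Wahlstr\"om. Parameterized two-player Nash equilibrium. \emph{Algorithmica} 65(4), 2013.

\bibitem[HPV89]{HPV89} M.~D.~Hirsch, C.~H.~Papadimitriou and S.~A.~Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity} 5(4), 1989.

\bibitem[IK22]{IK22} T.~Ishizuka and N.~Kamiyama. NP-hardness of computing uniform Nash equilibria on planar bimatrix games. arXiv:2205.03117, 2022.

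\bibitem[Kos84]{Kos84} A.~V.~Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. \emph{Combinatorica} 4(4), 1984.

\bibitem[LH64]{LH64} C.~E.~Lemke and J.~T.~Howson. Equilibrium points of bimatrix games. \emph{J. SIAM} 12(2), 1964.

\bibitem[LMM03]{LMM03} R.~J.~Lipton, E.~Markakis and A.~Mehta. Playing large games using simple strategies. \emph{EC}, 2003.

\bibitem[MPP26]{MPP26} D.~Marx, Ma.~Pilipczuk and Mi.~Pilipczuk. Pattern-sparse tree decompositions in $H$-minor-free graphs. arXiv:2603.29825, 2026.

\bibitem[NO08]{NO08} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez. Grad and classes with bounded expansion I. Decompositions. \emph{European J. Combin.} 29(3), 2008.

\bibitem[OAI26]{OAI26} OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, \url{github.com/openai/math}, 2026.

\bibitem[Pap94]{Pap94} C.~H.~Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{J. Comput. System Sci.} 48(3), 1994.

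\bibitem[RS86]{RS86} N.~Robertson and P.~D.~Seymour. Graph minors. V. Excluding a planar graph. \emph{J. Combin. Theory Ser. B} 41(1), 1986.

\bibitem[RS95]{RS95} N.~Robertson and P.~D.~Seymour. Graph minors. XIII. The disjoint paths problem. \emph{J. Combin. Theory Ser. B} 63(1), 1995.

\bibitem[Rub16]{Rub16} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. \emph{FOCS}, 2016.

\bibitem[Rub18]{Rub18} A.~Rubinstein. Inapproximability of Nash equilibrium. \emph{SIAM J. Comput.} 47(3), 2018.

\bibitem[Tho84]{Tho84} A.~Thomason. An extremal function for contractions of graphs. \emph{Math. Proc. Cambridge Philos. Soc.} 95(2), 1984.

\end{thebibliography}
\end{document}
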